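\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vecc}{\operatorname{vec}}

\title{\bfseries The sample--time trade-off for identifying low-dimensional invariant subspaces of black-box switched linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much data and computation it takes to identify an invariant subspace of fixed dimension or codimension $r$ of a switched linear system on $\R^n$.
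The data are one-step trajectories with uniformly random initial states, hidden i.i.d.\ modes of norm at most one, and bounded centered noise of known covariance.
The goal is a subspace of dimension (or codimension) at most $r$ that block-triangularizes the system up to a root-mean-square error $\epsilon$.
We show that $(n/\epsilon)^{O(d)}$ samples and time $(n/\epsilon)^{O(m)}$ suffice whenever $d\leq m$ and $\binom{d+m}{d}>n$.
This holds for any number of modes, and needs no dominance, spectral gap or separation.
Under the randomized Exponential Time Hypothesis, and for regularly growing $d$ and $m$, this trade-off is optimal in the worst case, up to constant factors in the two exponents.
In particular, the best running time is then $(n/\epsilon)^{\Theta(\log n)}$.
We apply the results to opinion dynamics and to model reduction.
\end{abstract}

\section{Introduction}

A recurring aim in data-driven control is to establish a property of a system from observations, without building a model first.
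For switched linear systems, scenario optimization provides such guarantees for stability \cite{kenanian}, and their merits relative to system identification are under active study \cite{vuille}.
Berger, Jungers and Wang \cite{bjw} extended this program from stability to structure.
From one-step trajectories with hidden modes, they compute an orthonormal basis in which all the modes are nearly block-triangular, and thereby a candidate invariant subspace.
The number of samples required by their guarantee grows like $\epsilon^{-(n-1)}$, where $\epsilon$ is the accuracy and $n$ the state dimension.
Their example with $n=8$ uses about $2.5\cdot10^8$ samples, and they leave this curse of dimensionality as an open problem.

In this paper, we determine how far the curse can be lifted when the invariant subspace has low dimension or codimension.
(The subspaces in the applications of \cite{bjw} have dimensions one and two.)
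Suppose that we allow $(n/\epsilon)^d$ samples and time $(n/\epsilon)^m$.
For noisy data and subspaces of fixed dimension, we show that the boundary between possible and impossible is
\[
\binom{d+m}{d}=n^{\Theta(1)}.
\]
The algorithmic half is unconditional.
The other half assumes the randomized Exponential Time Hypothesis (ETH) and a mild regularity of $d$ and $m$ as functions of $n$; it applies to direct and indirect methods alike.
At the balanced point $d=m$, the exponent $n-1$ is replaced by $O(\log n)$, and no further reduction is possible.
With polynomially many samples, subexponential time is both sufficient and necessary.

Our approach has three steps.
First, a semidefinite program turns the data into a surrogate system with the same nearly invariant subspaces as the true one.
Second, we recover the traces of short products of the surrogate modes restricted to the unknown subspace.
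There are many such traces, but we show that guessing $O(m)$ numbers at low precision reveals all of them.
Third, we reconstruct a subspace from the traces, without any assumption on conditioning.
For the lower bound, we encode a Boolean formula in a system whose approximate common eigenvectors are vectors of monomials of degree $O(d)$ in $\Theta(m)$ variables.
The same count of monomials thus governs both bounds.

For exactly known matrices, there are algebraic criteria for common eigenvectors \cite{shemesh,jamiolkowski} and, through exterior powers, for common invariant subspaces \cite{tsatsomeros}.
They rely on exact rank decisions.
Perturbation bounds are available under extra assumptions, such as joint diagonalizability \cite{colombo}.
The closest work on the technical side is that of Diakonikolas and Kane \cite{dk}.
They use the same count of monomials to construct small covers of near-zero sets of polynomials, and deduce sample--time trade-offs (upper bounds) for learning mixtures.
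Our Theorem~\ref{thm-guess} is a variant of their covering theorem.
We prove it directly, because their exponent is larger by a factor $d$, which matters when $d$ is of order $\log n$.
The proof borrows the ideas of root finding and of guessing a few linear forms from list decoding \cite{sudan,gl}.
The third step is a quantitative form of Dickson's trace criterion for the radical of a matrix algebra (see \cite{friedl}).
The lower bound uses the shift structure of monomial vectors \cite{stetter} and a standard grouping of Boolean variables \cite{chen}.
To the best of our knowledge, neither bound was previously available for invariant subspace identification.

\emph{Outline.}
Section~\ref{sec-setting} states the problem and presents the intermediate results, which are combined into the main result in Subsection~\ref{ssec-main}.
Section~\ref{sec-applications} gives two applications.
The intermediate results are proved in the Appendix.

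\emph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.
The coordinate vectors are $e_1,e_2,\ldots$, and $P_\calU$ is the orthogonal projector on $\calU$.
For a polynomial $p$, $\|p\|_1$ is the sum of the absolute values of its coefficients.
For matrices $B_1,\ldots,B_K$ and a word $g=k_1\cdots k_j$ of length $|g|=j$, we let $B_g=B_{k_1}\cdots B_{k_j}$; the empty word gives $I$.

\section{Problem setting and main result}\label{sec-setting}

\subsection{Switched linear systems and nearly invariant subspaces}

The system under study is
\begin{equation}\label{eq-system}
\xi(t+1)=A_{\sigma(t)}\xi(t),\qquad \xi(t)\in\R^n,\quad \sigma(t)\in\calQ=\{1,\ldots,Q\}.
\end{equation}
We assume that $\|A_q\|\leq1$ for all $q$, which is a normalization when a bound on the norms is known.
A subspace $\calU$ is \emph{invariant} if $A_q\calU\subseteq\calU$ for all $q$.

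We observe i.i.d.\ pairs $(x_i,y_i)$, $i=1,\ldots,N$, with
\[
y_i=A_{q_i}x_i+w_i,
\]
where $x_i$, $q_i$ and $w_i$ are independent.
The state $x_i$ is uniform on the unit sphere.
The mode $q_i$ is hidden and has an unknown distribution.
The noise has zero mean and known covariance $\Sigma$, and satisfies $\|w_i\|\leq1$.
The sampling model of \cite{bjw} is the case of equiprobable modes and $w_i=0$.

\begin{definition}
The \emph{defect} of a subspace $\calU$ is $\Delta(\calU)=\big(\E_q\|(I-P_\calU)A_qP_\calU\|_F^2\big)^{1/2}$.
\end{definition}

The defect is the root-mean-square distance from \eqref{eq-system} to the nearest system for which $\calU$ is invariant.
For equiprobable modes, the lower-left block of every $A_q$, in an orthonormal basis adapted to $\calU$, has norm at most $\sqrt{Q}\,\Delta(\calU)$.

\begin{definition}\label{def-problem}
Let $1\leq r<n$ and $\epsilon,\beta\in(0,\frac12]$.
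An algorithm \emph{solves Problem $\mathcal{P}_r$} if, whenever System \eqref{eq-system} has a nonzero invariant subspace of dimension at most $r$, it returns with probability at least $1-\beta$ a nonzero subspace $\calU$ of dimension at most $r$ with $\Delta(\calU)\leq\epsilon$.
\end{definition}

Costs are expressed in terms of $Z=n/\epsilon$.
Time is that of a randomized Turing machine that reads digits of the samples.
We describe the algorithm in real arithmetic and discuss rounding in Appendix~\ref{app-precision}.

\subsection{A surrogate system}

The defect depends only on second moments of the data.
We can therefore replace the modes by any matrices that reproduce these moments.
For $B_1,\ldots,B_K\in\R^{n\times n}$, let
\[
D(\calU)=\Big(\sum_{k=1}^K\|(I-P_\calU)B_kP_\calU\|_F^2\Big)^{1/2}.
\]
We call the family $(B_k)$ \emph{normalized} if $\sum_k\|B_k\|_F^2\leq1$.

\begin{proposition}\label{pro-surrogate}
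Let $\delta\in(0,1)$.
From $N=O(n^{10}\delta^{-4}\log(n/\beta))$ samples, one can compute in time $N\cdot\mathrm{poly}(n/\delta)$ a normalized family of $K=n^2$ matrices such that, with probability at least $1-\beta/2$,
\begin{equation}\label{eq-surrogate}
|\Delta(\calU)^2-nD(\calU)^2|\leq\delta^2\quad\text{for every subspace }\calU.
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app-surrogate}.
\end{proof}

It remains to find a subspace on which $D$ is small, knowing that there is one with $D\leq\delta$.
This is a nonconvex problem.
More samples give a smaller $\delta$, and the next result converts this precision into speed.

\subsection{Guessing a joint eigenvalue}

\begin{theorem}\label{thm-guess}
There is an absolute constant $C_1>4$ with the following property.
Let $T_1,\ldots,T_J\in\R^{\nu\times\nu}$ have norm at most one.
Let $\eta\in(0,1)$, let $d,m\geq1$ satisfy $\binom{d+m}{d}>\nu^2$, and put $Y=C_1Jmd/\eta$.
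Assume that a unit vector $\omega$ and $\lambda\in[-1,1]^J$ satisfy
\[
\|T_j\omega-\lambda_j\omega\|\leq Y^{-10d},\qquad j=1,\ldots,J.
\]
Then the procedure below, which does not use $\omega$ or $\lambda$, returns $\hat\lambda$ with $\|\hat\lambda-\lambda\|_\infty\leq\eta$ with probability at least $Y^{-16m}$.
Its cost is polynomial in $\nu$, $J$, $m$, $d$ and $\log(1/\eta)$.
\end{theorem}

To describe the procedure, associate with $F\in\R^{m\times J}$ the matrices $\Theta_i=\sum_jF_{ij}T_j$.
Fix $\nu^2+1$ exponents $\alpha\in\mathbb{N}^m$ with $|\alpha|\leq d$.
The products $\Theta_1^{\alpha_1}\cdots\Theta_m^{\alpha_m}$ are linearly dependent.
Hence, Gaussian elimination gives a polynomial $p_F(z)=\sum_\alpha c_\alpha z^\alpha$, determined by $F$, such that
\begin{equation}\label{eq-relation}
\|p_F\|_1=1,\qquad\sum_\alpha c_\alpha\Theta_1^{\alpha_1}\cdots\Theta_m^{\alpha_m}=0.
\end{equation}
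With $R=Y^2$ and $\rho=Y^{-2}$, the procedure is as follows.
\begin{enumerate}
\item Draw a standard Gaussian $G\in\R^{m\times J}$, and draw $a$ uniformly in $[-R-1,R+1]^m$.
The vector $a$ is a guess for $G\lambda$.
\item For each $j$, draw a standard Gaussian $u\in\R^m$, and draw $s$ uniformly in $[1/Y,2/Y]$.
Put $F=G+sue_j^\top$.
Let $\Lambda_j$ be the set of complex roots of $z\mapsto p_F(a+zsu)$, or $\Lambda_j=\emptyset$ if this polynomial is zero.
\item Repeat Steps 1 and 2 independently to get sets $\Lambda'_j$.
Let $\hat\lambda_j$ be the real part of any element of $\Lambda_j$ within distance $2\rho$ of $\Lambda'_j$, or $0$ if there is none.
\end{enumerate}

\begin{proof}
See Appendix~\ref{app-guess}.
\end{proof}

\subsection{From traces to subspaces}

Let $(B_k)_{k=1}^K$ be normalized, with $K\geq2$.
Let $\calU$ have dimension $r$ and an orthonormal basis $X\in\R^{n\times r}$, and put $M_k=X^\top B_kX$.
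The traces of the products $M_g$ form an approximate joint eigenvalue of matrices that we can compute.

\begin{lemma}\label{lem-traces}
For a word $g$, let $T_g=\frac1r\sum_{i=1}^rI^{\otimes(i-1)}\otimes B_g\otimes I^{\otimes(r-i)}$.
Then $\|T_g\|\leq1$, and there is a unit vector $\omega$ such that, for every $g$,
\[
\big\|T_g\omega-\tfrac1r\tr(M_g)\,\omega\big\|\leq|g|\,D(\calU).
\]
\end{lemma}

\begin{proof}
We have $\|B_kX-XM_k\|\leq D(\calU)$, so that $\|B_gX-XM_g\|\leq|g|D(\calU)$ by telescoping.
Let $\omega_0$ be a unit antisymmetric tensor in $(\R^r)^{\otimes r}$.
For every $M\in\R^{r\times r}$, it is an eigenvector of $\sum_iI^{\otimes(i-1)}\otimes M\otimes I^{\otimes(r-i)}$ with eigenvalue $\tr M$.
Take $\omega=X^{\otimes r}\omega_0$.
\end{proof}

The traces do not determine $\calU$, nor even the matrices $M_k$ up to similarity.
They are nevertheless enough to find some nearly invariant subspace.

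\begin{theorem}\label{thm-reconstruct}
Let $W\geq3Kr$ and $\eta=W^{-9r^4}$.
There is a procedure that takes $(B_k)$ and numbers $(t_g)_{1\leq|g|\leq r^3}$, and returns in time $\mathrm{poly}(n)\,W^{O(r^5)}$ a list of nonzero subspaces of dimension at most $r$.
If $D(\calU)\leq\eta$ and $|t_g-\tr M_g|\leq\eta$ for all these words $g$, then the list contains a subspace $\calU'$ with $D(\calU')\leq2\sqrt{Kr}/W$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app-reconstruct}.
\end{proof}

\subsection{Hard instances}

The \emph{randomized ETH} \cite{ip,dell} states that, for some $c_0>0$, no randomized algorithm decides 3-SAT on $V$ variables in time $O(2^{c_0V})$ with error probability at most $1/3$.
We use it through the following reduction.

\begin{proposition}\label{pro-hard}
Fix $r$, and let $n=2rn_0$ be large enough.
Let $h\geq3$ and $b,\ell\geq1$ be integers with
\begin{equation}\label{eq-size}
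(h2^b)^3\binom{h+\ell}{\ell}\leq n_0.
\end{equation}
Given a 3-CNF formula with at most $hb$ variables, one can in time $\mathrm{poly}(n)$ either refute it, or construct $Q=h+2+r^2$ equiprobable rational modes $A_q\in\R^{n\times n}$, of norm at most $\frac12$, with the following properties.
\begin{enumerate}
\item If the formula is satisfiable, then some subspace $\calU_\star\perp e_n$ of dimension $r$ satisfies $\|(I-P_{\calU_\star})A_qP_{\calU_\star}\|\leq n^{-\ell}$ for all $q$.
\item Otherwise, $\Delta(\calU)>2n^{-13}$ for every nonzero subspace $\calU$ of dimension at most $r$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app-hard}.
\end{proof}

\subsection{Main result}\label{ssec-main}

An algorithm cannot read more samples than it has time for, so we consider only $d\leq m$.

\begin{theorem}[Main result]\label{thm-main}
\leavevmode
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, for all $r<n$ and all integers $1\leq d\leq m\leq n$ with
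\[
\binom{d+m}{d}>n,
\]
Problem $\mathcal{P}_r$ can be solved with $Z^{Cr^5d}\log(2/\beta)$ samples in time $Z^{Cr^5m}\log(2/\beta)$.
\item[(b)] Assume the randomized ETH.
There is $\gamma\in(0,1)$ with the following property.
Fix $r$.
Let $1\leq d(n)\leq m(n)$ be integers, computable in time $O(n)$, such that for all large $n$,
\[
m(2n)\leq4m(n)\qquad\text{and}\qquad\binom{d+m}{d}\leq n^\gamma.
\]
Then no algorithm solves Problem $\mathcal{P}_r$, for $\beta=1/3$, with $Z^d$ samples in time $Z^m$.
This holds already for $\epsilon=n^{-13}$, $Q=O(m)$ equiprobable modes, and noise uniform on $[-1/n,1/n]^n$.
\end{enumerate}
Both statements also hold with codimension in place of dimension.
\end{theorem}

\begin{proof}
(a) We run the algorithm for each dimension up to $r$ and keep the best candidate.
Thus, we may assume that there is an invariant subspace $\calU$ of dimension exactly $r$.
Put $K=n^2$, $W=Z^3\geq3Kr$ and $\eta=W^{-9r^4}$.

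We will apply Theorem~\ref{thm-guess} to the $J\leq2K^{r^3}$ matrices $T_g$ with $1\leq|g|\leq r^3$, which have size $\nu=n^r$.
We use the accuracy $\eta/r$ and the parameters $d'=2rd$ and $m'=2rm$.
These are admissible, because
\[
\binom{d'+m'}{d'}\geq\binom{d+m}{d}^{2r}>\nu^2.
\]
The corresponding $Y$ is $Z^{O(r^4)}$.

Apply Proposition~\ref{pro-surrogate} with $\delta=r^{-3}Y^{-10d'}=Z^{-O(r^5d)}$, and assume that \eqref{eq-surrogate} holds.
Then $D(\calU)\leq\delta\leq\eta$, and Lemma~\ref{lem-traces} gives the hypothesis of Theorem~\ref{thm-guess} with $\lambda_g=\frac1r\tr M_g$.
Run its procedure $\lceil Y^{16m'}\log(2/\beta)\rceil$ times.
With probability at least $1-\beta/2$, some run satisfies $|r\hat\lambda_g-\tr M_g|\leq\eta$ for all $g$.
Pass each vector $r\hat\lambda$ to Theorem~\ref{thm-reconstruct}, and return the listed subspace $\calU'$ with the smallest $D$.
Then
\[
\Delta(\calU')\leq\sqrt n\,D(\calU')+\delta\leq2n^2/Z^3+\delta\leq\epsilon.
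\]
The stated costs follow from the value of $\delta$ and the number of runs.

(b) Suppose that such an algorithm exists, and take a formula with $V$ variables, $V$ large.
Let $c\geq17$ be an integer to be chosen.
For $n_0=2^j$ and $n=2rn_0$, put
\[
b=\lfloor j/12\rfloor,\qquad h=c\,m(n),\qquad\ell=17\,d(n),
\]
and choose the least $j$ with $hb\geq V$.
By minimality and $m(n)\leq4m(n/2)$,
\begin{equation}\label{eq-time}
m(n)\log_2n\leq100\,V/c.
\end{equation}

We first check \eqref{eq-size}.
Let $B=\binom{d+m}{d}$.
Then $B\geq m$ and $B\geq(\frac{d+m}d)^d\geq2^d$, so that
\[
\binom{h+\ell}{\ell}\leq\Big(3c\,\frac{d+m}{d}\Big)^{17d}\leq B^{c'},\qquad c'=17\log_2(6c).
\]
Take $\gamma=1/(12+4c')$.
Since $2^{3b}\leq n^{1/4}$, the left-hand side of \eqref{eq-size} is at most $c^3\sqrt n\leq n_0$.

Apply Proposition~\ref{pro-hard}, and reject if it refutes the formula.
Otherwise, simulate samples from $(A_q)$ and run the algorithm for $Z^m$ steps, with $\epsilon=n^{-13}$ and $Z=n^{14}$.
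Accept if it returns a nonzero subspace of dimension at most $r$ whose defect is at most $2\epsilon$.
An unsatisfiable formula is never accepted.

If the formula is satisfiable, let $\tilde A_q=A_q-(I-P_{\calU_\star})A_qP_{\calU_\star}$.
These modes have norm at most one and leave $\calU_\star$ exactly invariant, so the algorithm succeeds on them with probability at least $2/3$.
A shift by $v$ changes the law of the noise by at most $n\|v\|_1/2$ in total variation.
Since $\|\tilde A_q-A_q\|\leq n^{-\ell}$, the laws of $Z^d$ samples from the two systems differ by at most $n^{14d}n^{2-\ell}\leq1/n$.
Their defects differ by at most $\sqrt r\,n^{-\ell}\leq\epsilon$.
Hence, we accept with probability at least $2/3-o(1)$, and two trials decide 3-SAT.

The total time is polynomial in $n^{14m}$.
By \eqref{eq-time}, it is $2^{O(V/c)}$, with an absolute constant in the exponent.
For $c$ large in terms of $c_0$, this contradicts the randomized ETH.

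Finally, the defect of $\calU$ for a family of matrices equals that of $\calU^\perp$ for the transposed family.
For codimension, it thus suffices to transpose the surrogate in (a) and the hard instance in (b).
\end{proof}

The two parts match up to constant factors in $d$ and $m$.
Indeed, if $\binom{d+m}{d}>n^\gamma$, then $\binom{kd+km}{kd}>n$ for $k=\lceil1/\gamma\rceil$.

\begin{corollary}\label{cor-ends}
Fix $r$ and $\beta=1/3$.
The negative statements below assume the randomized ETH.
\begin{enumerate}
\item Problem $\mathcal{P}_r$ can be solved in time $Z^{O(\log n)}$.
It cannot be solved in time $Z^{o(\log n)}$, however many samples are available.
\item For every $\alpha>0$, it can be solved with $\mathrm{poly}(Z)$ samples in time $Z^{O(n^\alpha)}$.
For every polynomial bound on the number of samples, there is $\alpha>0$ for which time $Z^{n^\alpha}$ is insufficient.
\end{enumerate}
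\end{corollary}

\begin{proof}
For the first item, use $2^d\leq\binom{2d}{d}\leq4^d$.
Take $d=m=\lceil\log_2n\rceil+1$ in (a), and $d=m=\max(1,\lfloor\frac\gamma2\log_2n\rfloor)$ in (b).
For the second item, fix $d$.
Take $m=\min(n,d\lceil n^{1/d}\rceil)$ in (a), and $m=\max(d,\lfloor n^{\gamma/(2d)}\rfloor)$ in (b).
\end{proof}

\begin{remark}[Certificate]\label{rem-certificate}
The algorithm also provides the number $\bar\Delta=\sqrt n\,D(\calU')+\delta$.
By \eqref{eq-surrogate}, it bounds $\Delta(\calU')$ with probability at least $1-\beta/2$, whether or not the system has an invariant subspace.
An outcome $\bar\Delta>\epsilon$ rules out, at confidence level $1-\beta$, all nonzero invariant subspaces of dimension at most $r$.
\end{remark}

\begin{remark}[Exact data]\label{rem-exact}
Part (a) never uses that $\calQ$ is finite.
If a continuum of modes is allowed, then part (b) holds without noise.
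To see this, take $\ell=34d$, double $c'$, and use the modes $A_q+we_n^\top$, with $w$ uniform on $[-1/n,1/n]^n$.
The added term vanishes on $\calU_\star$, and it can only increase the defect because $\E w=0$.
It acts on a sample as the noise $(e_n^\top x)w$.
The total variation per sample is then at most $\Prob(|e_n^\top x|\leq n^{-\ell/2})+n^{2-\ell/2}\leq2n^{2-17d}$, and the rest of the proof is unchanged.
\end{remark}

The scope of Theorem~\ref{thm-main} is limited in three ways:
\begin{itemize}
\item The guarantee is a backward error.
The output is exactly invariant for a nearby system, but it need not be close to an invariant subspace of the true one.
\item The algorithm remains quasi-polynomial when $r$ is polylogarithmic in $n$, but optimality is proved only for fixed $r$.
The constants in the exponents are large, and we make no claim about practical running times.
\item The lower bound is a worst-case statement, for algorithms whose output has dimension (or codimension) at most $r$.
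It does not cover exact data from finitely many modes.
\end{itemize}

\section{Application to opinion dynamics and model reduction}\label{sec-applications}

In this section, the $Q$ modes are equiprobable and $\beta$ is fixed.

\subsection{Persistent opinion profiles}

Consider $n$ agents with friendly and antagonistic ties \cite{altafini}, whose interaction pattern switches in a hidden way.
Each row of $A_q$ has $\ell_1$-norm at most one, so that $\|A_q\|\leq\sqrt n$.
The vector sought in \cite{bjw} satisfies $A_qu=u$, which is a linear condition on $u$.
More generally, call $u\neq0$ a \emph{persistent profile} if $A_qu=\lambda_qu$ for unknown gains $\lambda_q$.
The relative opinions are then preserved, while their intensity depends on the pattern.

Divide the outputs by $\sqrt n$, and use the algorithm with $r=1$ and accuracy $\epsilon/\sqrt{nQ}$.
By Corollary~\ref{cor-ends} and Remark~\ref{rem-certificate}, it runs in time $(nQ/\epsilon)^{O(\log n)}$ and reaches one of two conclusions, at confidence level $1-\beta$.
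Either it returns a unit vector $u$ such that every $A_qu$ is within $\epsilon$ of the line spanned by $u$, or it reports that no persistent profile exists.
The profile does not have to be attracting.

\subsection{Autonomous aggregates in a hidden network}

Suppose that $r$ independent linear aggregates of the state of a switching network evolve without input from the rest of the state.
Their common kernel is then an invariant subspace of codimension $r$.
In time $(nQ/\epsilon)^{O(r^5\log n)}$, Theorem~\ref{thm-main} returns a proper subspace $\calU$ of codimension at most $r$ with $\Delta(\calU)\leq\epsilon/\sqrt Q$.

Let $X$ be an orthonormal basis of $\calU^\perp$, and put $N_q=X^\top A_qX$.
Then $\|X^\top A_q-N_qX^\top\|\leq\epsilon$ for all $q$.
By telescoping, every trajectory satisfies
\[
\|X^\top\xi(t)-N_{\sigma(t-1)}\cdots N_{\sigma(0)}X^\top\xi(0)\|\leq t\,\epsilon\,\|\xi(0)\|.
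\]
Thus, the aggregates $X^\top\xi$ follow a system of order at most $r$, up to this error, under every switching signal.
No mode has been identified along the way.

\section{Conclusions}

For invariant subspaces of fixed dimension or codimension, the cost of data-driven identification is quasi-polynomial and does not depend on the number of modes.
Samples can be exchanged for computation along the curve $\binom{d+m}{d}=n^{\Theta(1)}$.
Under the randomized ETH, no method does better on noisy data in the worst case, up to constant factors in the exponents.

Several questions remain.
We do not know the optimal dependence of the exponents on $r$, nor the optimal cost when $r$ is comparable to $n$.
It would also be useful to know whether adaptive sampling or longer trajectories change the trade-off.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{subsection}{0}

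\subsection{Proof of Proposition~\ref{pro-surrogate}}\label{app-surrogate}

For symmetric $S$, let $\Phi(S)=\E_q[A_qSA_q^\top]$.
Then $\Delta(\calU)^2=\tr((I-P_\calU)\Phi(P_\calU))$.
For $x$ uniform on the sphere,
\[
\E[xx^\top]=\frac In,\qquad\E[(x^\top Sx)\,xx^\top]=\frac{2S+\tr(S)I}{n(n+2)}.
\]
Hence, $f_S(x)=\frac n2((n+2)x^\top Sx-\tr S)$ satisfies $\E[f_S(x)xx^\top]=S$, and so
\[
\Phi(S)=\E[f_S(x)(yy^\top-\Sigma)].
\]
Let $\hat\Phi$ be the empirical version of this formula.

Represent $\Phi$ and $\hat\Phi$ in an orthonormal basis of the symmetric matrices.
For $\|S\|_F=1$, we have $|f_S(x)|\leq2n^2$ and $\|yy^\top-\Sigma\|_F\leq5$.
Each of the at most $n^4$ entries of $\hat\Phi$ is therefore an average of variables bounded by $10n^2$.
Put $\theta=\delta^2/(2n)$.
By Hoeffding's inequality, the stated number of samples gives $\|\hat\Phi-\Phi\|_F\leq\theta$ with probability at least $1-\beta/2$.

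Every positive semidefinite $\Gamma\in\R^{n^2\times n^2}$ can be written as $\sum_{k=1}^{n^2}\vecc(B_k)\vecc(B_k)^\top$.
The map $\Phi_\Gamma(S)=\sum_kB_kSB_k^\top$ depends linearly on $\Gamma$, as in Choi's representation \cite{choi}.
Solve, to accuracy $\theta$, the convex problem
\[
\min_\Gamma\ \|n\Phi_\Gamma-\hat\Phi\|_F\quad\text{s.t.}\quad\Gamma\succeq0,\ \tr\Gamma\leq1.
\]
The matrix $\frac1n\E_q[\vecc(A_q)\vecc(A_q)^\top]$ is feasible and has value at most $\theta$.
Hence, the computed $\Gamma$ satisfies $\|n\Phi_\Gamma-\Phi\|_F\leq3\theta$, and its factors $B_k$ are normalized.
Now \eqref{eq-surrogate} follows from $D(\calU)^2=\tr((I-P_\calU)\Phi_\Gamma(P_\calU))$ and $\|I-P_\calU\|_F\|P_\calU\|_F\leq n/2$.
\qed

\subsection{Proof of Theorem~\ref{thm-guess}}\label{app-guess}

We use the following anti-concentration inequality.

\begin{theorem}[{\cite[Theorem~8]{cw}}]\label{thm-cw}
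There is an absolute constant $C_0$ such that, for every nonzero real polynomial $f$ of degree at most $k$, where $k\geq1$, every $t>0$, and $u$ standard Gaussian,
\[
\Prob\big(|f(u)|\leq t^k(\E f(u)^2)^{1/2}\big)\leq C_0kt.
\]
\end{theorem}

The next lemma says that a random line passing close to an approximate zero of a polynomial contains a true complex zero nearby.

\begin{lemma}\label{lem-line}
Let $p$ be a real polynomial on $\R^m$ of degree at most $d$, with $\|p\|_1=1$.
Let $0<\tau\leq1\leq R$, $\|\mu\|_\infty\leq R$ and $\|\bar\mu-\mu\|_\infty\leq\tau$.
Assume that $|p(\mu)|<(\tau/R)^d/(2d+2)$.
Let $t>0$, and let $u$ be standard Gaussian.
Then, with probability at least $1-C_0dt$, the polynomial $\zeta\mapsto p(\bar\mu+\zeta u)$ is nonconstant and has a complex root of modulus at most $3\tau d\sqrt m/t$.
\end{lemma}

\begin{proof}
Write $p(\bar\mu+v)=\sum_{k=0}^dp_k(v)$, with $p_k$ homogeneous of degree $k$.
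We claim that
\begin{equation}\label{eq-taylor}
(3\tau)^k\|p_k\|_1>|p(\bar\mu)|\quad\text{for some }k\geq1.
\end{equation}
Otherwise, $|p(\mu)|\geq|p(\bar\mu)|(1-\sum_{k\geq1}3^{-k})=|p(\bar\mu)|/2$.
Moreover, expanding around the origin and using $1+\|\bar\mu\|_\infty\leq3R$, we get
\[
1=\|p\|_1\leq\sum_k(3R)^k\|p_k\|_1\leq(d+1)(R/\tau)^d|p(\bar\mu)|.
\]
These two inequalities contradict the assumption on $p(\mu)$.

Fix $k$ as in \eqref{eq-taylor}, and write $p_k(v)=\sum_\alpha c_\alpha v^\alpha$.
There are at most $m^k$ terms.
Projecting on the Hermite polynomials of degree $k$ gives
\[
\E p_k(u)^2\geq\sum_\alpha\alpha!\,c_\alpha^2\geq m^{-k}\|p_k\|_1^2.
\]
Put $\rho_0=3\tau d\sqrt m/t$.
By Theorem~\ref{thm-cw}, with probability at least $1-C_0dt$,
\[
|p_k(u)|\geq(t/\sqrt m)^k\|p_k\|_1>(d/\rho_0)^k|p(\bar\mu)|.
\]
Now $p_k(u)$ is the coefficient of $\zeta^k$ in $p(\bar\mu+\zeta u)$, so this polynomial is nonconstant.
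If all its roots had modulus greater than $\rho_0$, then factoring it would give $|p_k(u)|\leq\binom dk\rho_0^{-k}|p(\bar\mu)|$, a contradiction.
\end{proof}

We now prove Theorem~\ref{thm-guess}.
Put $\tau=Y^{-5}$.
Call $F$ \emph{bounded} if each of its rows has $\ell_1$-norm at most $R$.
By Markov's inequality, a standard Gaussian $F$ is bounded except with probability $mJ/R$.

\emph{Step 1: $p_F$ nearly vanishes at $F\lambda$.}
Let $F$ be bounded, and put $\mu=F\lambda$.
Then $\|\Theta_i\|\leq R$, $|\mu_i|\leq R$ and $\|\Theta_i\omega-\mu_i\omega\|\leq RY^{-10d}$.
Telescoping gives
\[
\|\Theta_1^{\alpha_1}\cdots\Theta_m^{\alpha_m}\omega-\mu^\alpha\omega\|\leq dR^dY^{-10d}\qquad(|\alpha|\leq d);
\]
this does not require the $\Theta_i$ to commute.
By \eqref{eq-relation} and $2d(d+1)\leq4^d<Y^d$,
\[
|p_F(\mu)|\leq dY^{-8d}<(\tau/R)^d/(2d+2).
\]

\emph{Step 2: An ideal experiment.}
Suppose for now that, in both runs, the guess is $a=G\lambda+v$, with $v$ uniform on $[-\tau,\tau]^m$ and independent of everything else.
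Fix a run and an index $j$.
Since $F\lambda=G\lambda+s\lambda_ju$, we have $a+zsu=F\lambda+v+(z-\lambda_j)su$.
Therefore, unless the polynomial is zero,
\begin{equation}\label{eq-list}
\Lambda_j=\{\lambda_j+\zeta/s:\ p_F(F\lambda+v+\zeta u)=0\}.
\end{equation}
Given $(s,u,v)$, the matrix $F$ is a standard Gaussian shifted by $sue_j^\top$.
By Pinsker's inequality, the law of $(F,s,u,v)$ is within $\E\|su\|/2\leq\sqrt m/Y$, in total variation, of the law under which the four variables are independent and $F$ is standard Gaussian.
We compute under the latter law and add this error.

\emph{Step 3: The list contains a point near $\lambda_j$.}
Condition on a bounded $F$ and on $v$.
Lemma~\ref{lem-line}, with $\bar\mu=F\lambda+v$ and $t=1/Y$, gives a root with $|\zeta|\leq3\tau d\sqrt m\,Y\leq Y^{-3}$.
Then $|\zeta/s|\leq\rho$.
Hence, $\Lambda_j$ has an element within $\rho$ of $\lambda_j$, except with probability
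\[
\pi_1=\sqrt m/Y+mJ/R+C_0d/Y.
\]

\emph{Step 4: The list avoids any given point far from $\lambda_j$.}
Fix $z_0\in\mathbb{C}$ with $\eta_0:=|z_0-\lambda_j|>\eta$, and condition on $(F,u,v)$.
The at most $d$ roots $\zeta$ in \eqref{eq-list} do not depend on $s$.
If $\lambda_j+\zeta/s$ is within $2\rho$ of $z_0$, then $|\zeta|/s\in[\eta_0-2\rho,\eta_0+2\rho]$.
Since $\rho\leq\eta/4$, any two such values of $s$ have ratio at most $1+8\rho/\eta$.
These values thus have probability at most $16\rho/\eta$.
Hence, $\Lambda_j$ has an element within $2\rho$ of $z_0$ with probability at most
\[
\pi_2=\sqrt m/Y+16d\rho/\eta.
\]

\emph{Step 5: Conclusion.}
Apply Step 3 to both runs.
Apply Step 4 to the second run, with $z_0$ ranging over the elements of the independent set $\Lambda_j$ that are farther than $\eta$ from $\lambda_j$.
In the ideal experiment, both matrices $G$ are bounded and $\|\hat\lambda-\lambda\|_\infty\leq\eta$, except with probability
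\[
2mJ/R+J(2\pi_1+d\pi_2)\leq(3+2C_0)/C_1+20/C_1^2.
\]
This is at most $\frac12$ for $C_1$ large enough.

When $G$ is bounded, the actual density of $(G,a)$ is at least $(\tau/(R+1))^m$ times the ideal one.
The actual probability of success is therefore at least $\frac12(\tau/(R+1))^{2m}\geq Y^{-16m}$.
\qed

\subsection{Proof of Theorem~\ref{thm-reconstruct}}\label{app-reconstruct}

The plan is to recombine the modes so that all but $r^2$ of them nearly vanish on a nearly invariant subspace of $\calU$.
The action of the other modes on that subspace can then be enumerated.

\emph{Step 1: Recombining the modes.}
Let $H$ be the matrix with entries $H_{k,g}=\tr(M_kM_g)$, where $1\leq k\leq K$ and $0\leq|g|<r^3$.
Its rank is at most $r^2$.
The numbers $t_{kg}$ form a matrix $\hat H$ with $\|\hat H-H\|_F^2\leq K^{r^3+1}\eta^2$.
Let $o_1,\ldots,o_K$ be an orthonormal basis of left singular vectors of $\hat H$, ordered by decreasing singular value.
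By the Eckart--Young theorem and the triangle inequality,
\[
\sum_{i>r^2}\|o_i^\top H\|^2\leq4\|\hat H-H\|_F^2\leq\eta.
\]
The procedure replaces $B_i$ by $\sum_k(o_i)_kB_k$, and $M_i$ changes accordingly.
This orthogonal recombination preserves the normalization and the function $D$.
It also preserves $\sum_{|g|=j}\tr(SM_g)^2$, for every fixed $S$ and $j$.
Hence, from now on,
\begin{equation}\label{eq-null}
\sum_{i>r^2}\ \sum_{|g|<r^3}\tr(M_iM_g)^2\leq\eta.
\end{equation}

\emph{Step 2: A nearly annihilated vector.}
Let $f$ range over the matrices $r^{-1/2}M_iM_g$, indexed by $i>r^2$ and $|g|<r$.
Define $\Psi(S)=\sum_ffSf^\top$ on $\R^{r\times r}$, equipped with the Frobenius norm.
Since $\sum_f\|f\|_F^2\leq1$, we have $\|\Psi\|\leq1$.

The trace of the operator $\Psi^j$ is $\sum\tr(f_1\cdots f_j)^2$.
For $1\leq j\leq r^2$, each product has the form $r^{-j/2}M_iM_g$ with $i>r^2$ and $|g|<r^3$.
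Each word $ig$ arises at most $r^j$ times, because the lengths of the $j$ factors determine the factorization.
By \eqref{eq-null},
\[
0\leq\tr\Psi^j\leq\eta,\qquad j=1,\ldots,r^2.
\]
By Newton's identities and induction, all non-leading coefficients of the characteristic polynomial of $\Psi$ have modulus at most $\eta$.
The Cayley--Hamilton theorem then gives $\|\Psi^{r^2}\|\leq r^2\eta$.

Let $\theta^2$ be the minimum of $\sum_f\|fx\|^2$ over unit vectors $x\in\R^r$, and let $x$ attain it.
Using the definition of $\theta$ repeatedly, we get
\[
\theta^{2r^2}\leq\sum\|f_1\cdots f_{r^2}x\|^2=\tr\big(\Psi^{r^2}(xx^\top)\big)\leq r^3\eta\leq W^{-6r^4}.
\]
Put $\zeta=W^{-r-1}$.
Then $\theta\leq W^{-3r^2}\leq(\zeta/r)^r$, so that
\begin{equation}\label{eq-killed}
\|M_iM_gx\|\leq\sqrt r\,(\zeta/r)^r\qquad(i>r^2,\ |g|<r).
\end{equation}

\emph{Step 3: A nearly annihilated subspace.}
Start from $u_1=x$.
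As long as some $M_ku_j$, with $j\leq l$, is farther than $\zeta$ from the span of $u_1,\ldots,u_l$, let $u_{l+1}$ be its normalized component orthogonal to that span.
The process stops with an orthonormal matrix $U=[u_1,\ldots,u_{r'}]$, where $r'\leq r$.

By induction, $u_l=\sum_{|g|<l}c_gM_gx$ with $\sum_g|c_g|\leq(r/\zeta)^{l-1}$.
Thus, \eqref{eq-killed} gives $\|M_iu_l\|\leq\zeta$ for $i>r^2$.
Put $N_k=U^\top M_kU$ for $k\leq r^2$, and $N_k=0$ for $k>r^2$.
Then every column of $M_kU-UN_k$ has norm at most $\zeta$.

Round the entries of each $N_k$ toward zero to multiples of $\zeta/r$.
This changes $N_k$ by at most $\zeta$ in norm, and keeps $\|N_k\|_F\leq1$.
Since $D(\calU)\leq\zeta$, the matrix $X_0=XU/\sqrt{r'}$ satisfies
\begin{equation}\label{eq-sylvester}
\|X_0\|_F=1,\qquad\|B_kX_0-X_0N_k\|_F\leq3\zeta\quad\text{for all }k.
\end{equation}

\emph{Step 4: The search.}
The procedure enumerates all $r'\leq r$ and all families $(N_k)$ of $r'\times r'$ matrices with entries in $[-1,1]\cap\frac\zeta r\mathbb{Z}$ and $N_k=0$ for $k>r^2$.
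There are at most $r(3r/\zeta)^{r^4}=W^{O(r^5)}$ of them.
For each, it computes $X'\in\R^{n\times r'}$ minimizing $\sum_k\|B_kX'-X'N_k\|_F^2$ subject to $\|X'\|_F=1$, which is a singular vector problem.
For each $j\leq r'$, it lists the span $\calU_j$ of the first $j$ left singular vectors of $X'$.

Consider the family found in Step 3.
By \eqref{eq-sylvester}, $\|B_kX'-X'N_k\|\leq3\zeta\sqrt K$ for all $k$.
Let $s_1\geq\cdots\geq s_{r'}$ be the singular values of $X'$, and put $s_{r'+1}=0$.
Take the first $j$ with $s_{j+1}\leq s_j/W$.
Since $s_1\geq r^{-1/2}$, we have $s_j\geq W^{1-r}r^{-1/2}$.
Every unit vector of $\calU_j$ equals $X'v$ with $\|v\|\leq1/s_j$, and $\|(I-P_{\calU_j})X'\|=s_{j+1}$.
Hence,
\[
\|(I-P_{\calU_j})B_kP_{\calU_j}\|\leq\frac{s_{j+1}+3\zeta\sqrt K}{s_j}\leq\frac1W+\frac{3\sqrt{Kr}}{W^2}\leq\frac2W.
\]
It follows that $D(\calU_j)\leq2\sqrt{Kr}/W$.
\qed

\subsection{Proof of Proposition~\ref{pro-hard}}\label{app-hard}

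\emph{Step 1: Construction.}
Split the variables into $h$ blocks of $b$ bits, so that an assignment is a vector $z\in\{0,\ldots,2^b-1\}^h$.
For each set $t$ of three blocks, let $R_t$ be the set of assignments to these blocks that satisfy all the clauses contained in them.
Then $z$ satisfies the formula if and only if $z|_t\in R_t$ for all $t$.
If some $R_t$ is empty, the formula is refuted.
Otherwise, let $\calI=\{0\}\cup\{(t,a):a\in R_t\}$, so that $|\calI|\leq(h2^b)^3$.

By \eqref{eq-size}, we can label coordinates of $v\in\R^{n_0}$ by the pairs $(\iota,\alpha)$ with $\iota\in\calI$, $\alpha\in\mathbb{N}^h$ and $|\alpha|\leq\ell$.
We call the remaining coordinates padding.
For $i\leq h$, define the shift $S_i$ by $(S_iv)_{\iota,\alpha}=v_{\iota,\alpha+e_i}$ for $|\alpha|<\ell$, all other coordinates of $S_iv$ being zero.

Write $c_\iota=v_{\iota,0}$, and let $Lv=0$ be the following system:
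\begin{gather}
\textstyle\sum_{a\in R_t}c_{(t,a)}=c_0\quad\text{for all }t,\label{eq-L1}\\
v_{(t,a),e_i}=n^{-2}a_i\,c_{(t,a)}\quad\text{for all }(t,a)\in\calI\text{ and }i\in t,\label{eq-L2}
\end{gather}
together with the vanishing of the padding.
There are at most $4|\calI|$ equations in \eqref{eq-L1}--\eqref{eq-L2}, and at least $4|\calI|$ labeled coordinates.
We can thus take $L$ to be $n_0\times n_0$.
Its entries lie in $[-1,1]$, so $\|L\|\leq n$.

On pairs $(v,v')\in\R^{n_0}\times\R^{n_0}$, define the contractions
\[
E_i(v,v')=(S_iv,0)\quad(i\leq h),\qquad E_{h+1}(v,v')=(0,Lv/n),\qquad E_{h+2}(v,v')=(v',0).
\]
The modes act on $\R^{2n_0}\otimes\R^r$.
They are $\frac12E_i\otimes I$ for $i\leq h+2$, and $\frac12I\otimes e_ke_j^\top$ for $j,k\leq r$.

\emph{Step 2: Satisfiable formulas.}
Let $z$ be a satisfying assignment.
Put $v_{\iota,\alpha}=(z/n^2)^\alpha$ if $\iota=0$ or $\iota=(t,z|_t)$, and let all other coordinates be zero.
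Then $Lv=0$ and $\|v\|\geq1$.
The vector $S_iv-n^{-2}z_iv$ is supported on $|\alpha|=\ell$.
Its entries are at most $n^{-\ell-1}$ in modulus, because $2^b\leq n$.
Hence, $\calU_\star=(v,0)\otimes\R^r$ has the required properties.

\emph{Step 3: From a subspace to a vector.}
Conversely, let $\calU\neq\{0\}$ have dimension at most $r$ and $\Delta(\calU)\leq2n^{-13}$.
We must show that the formula is satisfiable.
With $\kappa_0=4\sqrt Q\,n^{-13}$, we have $\|(I-P_\calU)(2A_q)P_\calU\|\leq\kappa_0$ for all $q$.

Take a unit vector $\sum_jx_j\otimes e_j\in\calU$.
Choose $j$ with $\|x_j\|\geq r^{-1/2}$, and put $x=x_j/\|x_j\|$.
Applying $I\otimes e_ke_j^\top$ shows that each $x\otimes e_k$ is within $\sqrt r\kappa_0$ of $\calU$.
Thus, $\calU'=x\otimes\R^r$ satisfies $\|(I-P_\calU)P_{\calU'}\|\leq r\kappa_0<1$.
This forces $\dim\calU=r$, and hence $\|P_\calU-P_{\calU'}\|\leq r\kappa_0$.
With $\lambda_i=x^\top E_ix\in[-1,1]$, we obtain, for large $n$,
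\begin{equation}\label{eq-eigen}
\|E_ix-\lambda_ix\|\leq3r\kappa_0\leq\kappa:=n^{-12},\qquad i=1,\ldots,h+2.
\end{equation}

\emph{Step 4: From the vector to an assignment.}
Write $x=(v,v')$.
For $i>h$, we have $E_i^2=0$, so that $\lambda_i^2x=-(E_i+\lambda_iI)(E_i-\lambda_iI)x$.
This gives $\lambda_i^2\leq2\kappa$ and $\|E_ix\|\leq3\sqrt\kappa$.
Therefore, $\|v'\|\leq\theta$ and $\|Lv\|\leq\theta$, where $\theta=3n^{-5}$.

Some coordinate of $x$ has modulus at least $n^{-1/2}$.
It lies neither in $v'$ nor in the padding.
Moreover, \eqref{eq-eigen} for the shifts gives $|v_{\iota,\alpha}|\leq|c_\iota|+\ell\kappa$.
Since $\ell\leq n$, it follows that
\begin{equation}\label{eq-large}
\max_\iota|c_\iota|>1/n.
\end{equation}

By \eqref{eq-L2} and \eqref{eq-eigen}, $|c_{(t,a)}|\,|\lambda_i-n^{-2}a_i|\leq2\theta$ for $i\in t$.
Let $z_i$ be an integer nearest to $n^2\lambda_i$.
Then $|c_{(t,a)}|\leq4n^2\theta$ whenever $a\neq z|_t$.
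By \eqref{eq-L1},
\[
|c_0-c_{(t,z|_t)}|\leq5n^3\theta\quad\text{for all }t,
\]
where $c_{(t,z|_t)}$ is read as zero if $z|_t\notin R_t$.
If $z|_t\notin R_t$ for some $t$, then $|c_0|\leq5n^3\theta$, and so $|c_\iota|\leq10n^3\theta=30n^{-2}$ for all $\iota$.
For large $n$, this contradicts \eqref{eq-large}.
Hence, $z$ is a satisfying assignment.
\qed

\subsection{Finite precision}\label{app-precision}

The matrices $B_k$ can be taken rational.
The convex program and the singular value decompositions enter the proofs only through inequalities that tolerate errors polynomially small in $\delta$.
The one step that is sensitive to rounding is the map $F\mapsto p_F$.

To implement it, round the entries of $F$ toward zero to multiples of $\tau/J$, and compute $p_F$ exactly from the rounded matrix $\tilde F$.
It is still a function of $F$ alone.
Lemma~\ref{lem-line} then applies with $\mu=\tilde F\lambda$ and with $2\tau$ in place of $\tau$.

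Only the roots in $|z|\leq2$ need to be listed.
In the proof of Lemma~\ref{lem-line}, some $p_k$ has $\|p_k\|_1\geq(3R)^{-d}/(d+1)$.
By Theorem~\ref{thm-cw}, outside an additional event of probability $C_0d/Y$, the polynomial $z\mapsto p_F(a+zsu)$ therefore has a coefficient of modulus at least $Y^{-O(d)}$.
By factorization, its modulus is at least $Y^{-O(d)}$ at every point of $|z|\leq3$ that is $\rho/(4d)$ away from its roots.
By Rouch\'e's theorem, $O(d\log Y)$ digits of its coefficients determine the relevant roots to accuracy $\rho$.
These changes affect only absolute constants, and the cost of the arithmetic is absorbed in the bounds of Theorem~\ref{thm-main}(a).

\end{document}
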